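# The scaled trust region subproblem with bounds is fixed-parameter tractable in its radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the subproblem of a trust region interior point algorithm for bound-constrained nonlinear systems. A quadratic model, possibly indefinite, is minimized over the intersection of a closed box with an ellipsoid of radius $\Delta$ scaled by the distances to the bounds. For $\Delta<1$ the bounds are redundant. We prove that for every $\Delta\ge1$ the problem reduces to at most $N(\Delta)=2(12\Delta^2)^{2\lfloor\Delta^2\rfloor}$ classical trust region subproblems, whatever the number $n$ of variables. Enumerating the faces that meet the ellipsoid can require order $n^{\lfloor\Delta^2\rfloor}$ of them. The problem has at most $3N(\Delta)$ strict local minimizers, and all but $N(\Delta)$ of its bounds can be deleted without changing the optimal value. Growth exponential in $\Delta^2$ is unavoidable for these two counts and, under the exponential time hypothesis, for the running time.

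**Key words:** trust region subproblem; interior points; bound constraints; local minimizers; fixed-parameter tractability

## 1 Introduction

This paper concerns the computation of the step in trust region interior point methods for the system

$$F(x)=0,\qquad l\le x\le u, \tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is smooth and some bounds may be infinite. Let $f=\frac12\|F\|^2$, let $l<x_k<u$, and put $g_k=\nabla f(x_k)$. The algorithm of Jia and Zhu [1] uses the diagonal matrix $D_k$ whose $i$th entry is the distance from $x_k^i$ to its nearest finite bound, or $1$ if it has none. Their subproblem keeps both the scaled ellipsoid and the box. We study it in the form

$$(S_k)\qquad \min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \|D_k^{-1}d\|\le\Delta_k,\quad l\le x_k+d\le u,$$

with $B_k$ an arbitrary symmetric matrix. In [1] the subproblem is written with the Gauss–Newton matrix and is convex. The case of interest here is an indefinite $B_k$, such as $\nabla^2f(x_k)$. We have also closed the box, so that the minimum is attained. Shrinking the box towards $x_k$ by a factor $\omega<1$ restores strict feasibility and amounts to replacing $D_k,\Delta_k$ by $\omega D_k,\Delta_k/\omega$.

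If $\Delta_k<1$, the bounds are redundant and $(S_k)$ is the classical trust region subproblem, as in the affine scaling method of Ye [2]. Its global minimizers are characterized by Sorensen's conditions [3], and it has at most one other local minimizer [4]. The analysis in [1] uses Sorensen's conditions, and the experiments there take $\Delta_{\max}=0.96$. Larger radii are natural, however, since a root lying on $p$ bounds is at scaled distance at least $\sqrt p$ from every interior point. We therefore ask: *once the radius exceeds one, does the combinatorial difficulty of $(S_k)$ grow with the dimension, or only with the radius?*

Write $\Delta=\Delta_k$ and $\kappa=\lfloor\Delta^2\rfloor$. For $\Delta<\sqrt2$ no two bounds meet in the ellipsoid, and the relaxation of Burer and Yang [5] is exact. For larger radii, the best results known to us are the enumeration methods of Bienstock and Michalka [6] and Hsia and Sheu [7]. The first is polynomial in the number of faces meeting the ellipsoid, and the second treats up to $m(m-1)\cdots(m-\kappa+1)$ classical subproblems when there are $m$ bounds. At the center of a cube, $\sum_{i\le\kappa}2^i\binom ni$ faces meet the ellipsoid, so both counts have order $n^\kappa$.

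We show that the dimension can be removed from these counts altogether. At most

$$N(\Delta)\overset{\rm def}{=}2\,(12\Delta^2)^{2\kappa}$$

faces need to be examined, and they can be found efficiently. Thus the subproblem is solvable in polynomial time for $\Delta^2=O(\log n/\log\log n)$, and not only for bounded $\Delta$. The same holds for the Dikin ellipsoid of a polyhedron $\{Ax=b,\ x\ge0\}$, the setting of Bonnans and Pola [8].

Three ideas in the proof are borrowed. Fixing the components along the lowest eigenvectors to obtain a convex problem is used by Vavasis [9]. A dimension count between an eigenspace and the constraint normals appears in Jeyakumar and Li [10] and in [7]. The observation that the solution of a convex relaxation, if infeasible, violates a constraint active at the true solution underlies Clarkson's algorithm [11]. The new step is that all the relaxed solutions needed on one face lie close to a single subspace of dimension $O(\Delta^2)$, from which only $O(\Delta^4)$ bounds can be reached.

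The algorithm is stated in Section 2. Section 3 proves its correctness and bounds its cost. Section 4 treats local minimizers and the deletion of bounds. Section 5 gives examples showing that the exponents are optimal up to a factor $O(\log 2\Delta)$, conditionally in the case of running time.

## 2 Algorithm

Put $y=D_k^{-1}d$, $c=D_kg_k$ and $H=D_kB_kD_k$. Then $(S_k)$ takes the form

$$(P)\qquad \min\ q(y)=c^Ty+\tfrac12y^THy\quad\text{s.t.}\quad y\in L,\quad\|y\|\le\Delta,\quad a_j^Ty\le1\quad(j=1,\dots,m).$$

Here $L=\mathbf R^n$, and the finite bounds give the vectors $D_k^{ii}e_i/(u_i-x_k^i)$ and $-D_k^{ii}e_i/(x_k^i-l_i)$. From now on $L$ may be any linear subspace. We assume $\Delta\ge1$ and write $\mathcal B=\{y\in L:\|y\|\le\Delta\}$.

For $I\subset\{1,\dots,m\}$ let
$$A_I=\{y\in L: a_j^Ty=1,\ j\in I\}.$$
We call $I$ *admissible* if $A_I$ meets $\mathcal B$. Let $K_I$ be the set of feasible points of $(P)$ in $A_I$. When $A_I$ is nonempty, let $y_I$ be its point of least norm and put $L_I=A_I-y_I$, so that $y_I\perp L_I$. For admissible $I$, choose an orthonormal basis $v_1,v_2,\dots$ of $L_I$ in which

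$$q\Big(y_I+\sum_i z_iv_i\Big)=q(y_I)+\sum_i\big(\gamma_iz_i+\tfrac12\theta_iz_i^2\big),\qquad \theta_1\le\theta_2\le\cdots. \tag{2.1}$$

**Test points.** Let $(R_I)$ be the classical problem of minimizing $q$ over $A_I\cap\mathcal B$. We use two known facts.

- If its global minimizer is not unique, let $E$ be the span of the $v_i$ with $\theta_i=\theta_1$. Then $\gamma_i=0$ for these $i$. The global minimizers are the points $y^0+e$, where $y^0-y_I\perp E$ and $e$ ranges over a sphere or a ball in $E$ with center $0$ and some radius $t>0$. This follows from the conditions in [3].
- It has at most one local minimizer that is not global. The multiplier of that point lies strictly between $-\theta_2$ and $-\theta_1$, with $\theta_2=\infty$ in dimension one [4].

Let $Z_I$ consist of the local nonglobal minimizer, if it exists, together with the unique global minimizer or the two points $y^0\pm tv_1$. Thus $|Z_I|\le3$.

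**Candidate constraints.** Put $r=\min\{\kappa+2,\dim L_I\}$ and
$$V_I=\operatorname{span}\{v_i:i\le r\},\qquad W_I=\operatorname{span}\{v_i:i>r\},\qquad \Lambda=\{i>r:\gamma_i\ne0\}.$$
If $\Lambda\ne\emptyset$, define

$$p(\tau)=-\sum_{i\in\Lambda}\frac{\gamma_i}{\theta_i+\tau}\,v_i,\qquad \tau>-\min_{i\in\Lambda}\theta_i, \tag{2.2}$$

and let $\Gamma_I$ be this curve together with $0$. The norm $\|p(\tau)\|$ decreases continuously from $\infty$ to $0$. Hence $\Gamma_I$ is closed, and it contains exactly one point $p_h$ with $\|p_h\|^2=h/4$ for each $h=0,1,2,\dots$. If $\Lambda=\emptyset$, put $\Gamma_I=\{0\}$ and $p_h=0$. Define

$$U_I=\operatorname{span}\{y_I,\ v_1,\dots,v_r,\ p_1,\dots,p_{\lfloor4\Delta^2\rfloor}\}. \tag{2.3}$$

Writing $\Pi_U$ for the orthogonal projection onto $U$, set

$$C_I=\Big\{j\notin I:\ \|\Pi_{U_I}a_j\|\ge\frac1{3\Delta}\Big\}\ \text{ if }|I|<\kappa,\qquad C_I=\emptyset\ \text{ otherwise}. \tag{2.4}$$

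**Main steps:**

(1) Set $\mathcal F=\{\emptyset\}$ and $y^*=0$.

(2) If every member of $\mathcal F$ has been processed, stop and return $y^*$. Otherwise select an unprocessed $I\in\mathcal F$.

(3) Compute (2.1) and $Z_I$. Replace $y^*$ by the best point of $Z_I\cup\{y^*\}$ that is feasible for $(P)$.

(4) Compute $C_I$. Add to $\mathcal F$ every admissible set $I\cup\{j\}$ with $j\in C_I$.

(5) Mark $I$ as processed and return to step (2).

**Remark** For a box, (2.1) is the spectral decomposition of a principal submatrix of $H$. Apart from this decomposition, steps (3) and (4) need only linear algebra and $O(\Delta^2)$ scalar secular equations.

## 3 Correctness and Complexity Analysis

The following property of the scaling is assumed in this section and the next.

**Assumption 1** For all $y\in\mathbf R^n$,
$$\sum_{j=1}^m\max\{a_j^Ty,0\}^2\le\|y\|^2.$$

It always holds for $(S_k)$. Indeed, of the two constraints on $y_i$ at most one has $a_j^Ty>0$, and then $a_j^Ty\le|y_i|$. It also holds for the Dikin ellipsoid of $\{Ax=b,\ x\ge0\}$ at a point $x>0$, where $L=\ker(A\operatorname{diag}(x))$ and $a_j=-e_j$.

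Assumption 1 gives

$$\|a_j\|\le1,\qquad\sum_j(a_j^Ty)^2\le2\|y\|^2,\qquad \#\{j:a_j^Ty\ge1\}\le\|y\|^2. \tag{3.1}$$

In particular, an admissible set has at most $\kappa$ elements.

For admissible $I$ we introduce the compact set
$$M_I=(y_I+V_I+\Gamma_I)\cap\mathcal B .$$
The first two lemmas show that few constraints can be reached from it.

**Lemma 3.1** We have $\dim U_I\le8\Delta^2$, and every point of $M_I$ is within distance $1/2$ of $U_I$.

**Proof** The dimension is at most $1+(\kappa+2)+4\Delta^2\le8\Delta^2$.

Let $p,p'\in\Gamma_I$ with $\|p'\|\le\|p\|$. By (2.2), each coordinate of $p'$ in the basis $\{v_i\}$ lies between $0$ and the corresponding coordinate of $p$. Hence $p'^T(p-p')\ge0$, that is,
$$\|p-p'\|^2\le\|p\|^2-\|p'\|^2. \tag{3.2}$$
If $w=y_I+v+p\in M_I$, the three terms are orthogonal, so $\|p\|\le\Delta$. For $h=\lfloor4\|p\|^2\rfloor$, (3.2) gives $\|p-p_h\|\le1/2$. Since $y_I+v+p_h\in U_I$, the lemma follows. □

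The next lemma leaves room for a later approximation of $U_I$.

**Lemma 3.2** Let $U_I$ in (2.4) be any subspace of dimension at most $8\Delta^2$ such that every point of $M_I$ is within distance $2/3$ of it. Then $|C_I|\le144\Delta^4$, and
$$w\in M_I,\quad j\notin I,\quad a_j^Tw\ge1\quad\Longrightarrow\quad j\in C_I. \tag{3.3}$$

**Proof** Summing the second inequality of (3.1) over an orthonormal basis of $U_I$ gives $\sum_j\|\Pi_{U_I}a_j\|^2\le16\Delta^2$. Each member of $C_I$ contributes at least $1/(9\Delta^2)$ to this sum, so $|C_I|\le144\Delta^4$.

Suppose the left side of (3.3) holds. Then $|I|<\kappa$ by the last inequality of (3.1). Moreover,
$$1\le a_j^T\Pi_{U_I}w+a_j^T(w-\Pi_{U_I}w)\le\Delta\|\Pi_{U_I}a_j\|+\tfrac23 .$$
Thus $j\in C_I$. □

The following lemma is the main step. It requires neither independence of the active constraints nor strict complementarity.

**Lemma 3.3** Let $I$ be admissible and let $G\subset\mathbf R^n$ be closed. Suppose that the set $Y$ of minimizers of $q$ over $K_I\cap G$ is nonempty and lies in the interior of $G$. Then there is $y\in Y$ such that $y\in M_I$ or $a_j^Ty=1$ for some $j\in C_I$.

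**Proof** If $W_I=\{0\}$, then $M_I=A_I\cap\mathcal B$ and there is nothing to prove. Assume $W_I\neq\{0\}$, so that $\dim V_I=r=\kappa+2$.

*Step 1: perturbation.* For $\epsilon>0$ put
$$\Delta_\epsilon=\Delta+\epsilon,\qquad q_\epsilon(y)=q(y)+\tfrac\epsilon2\|\Pi_{W_I}y\|^2 ,$$
and let $K_I^\epsilon$ be $K_I$ with $\Delta_\epsilon$ in place of $\Delta$. For all small $\epsilon$ we have $\Delta_\epsilon^2<\kappa+1$, and $\Delta_\epsilon$ differs from each of the finitely many numbers $\|y_J\|$.

Let $y_\epsilon$ minimize $q_\epsilon$ over $K_I^\epsilon\cap G$. Along a sequence $\epsilon\to0$, the points $y_\epsilon$ converge to some $y\in K_I\cap G$. Since $K_I\subset K_I^\epsilon$, we have $y\in Y$. Hence $y_\epsilon$ is eventually interior to $G$, and is a local minimizer of $q_\epsilon$ over $K_I^\epsilon$. Fix such an $\epsilon$.

*Step 2: the multiplier of the ball.* Let $J\supset I$ be the set of linear constraints active at $y_\epsilon$. By (3.1), $|J|\le\kappa$. By the choice of $\epsilon$, $\|y_J\|<\Delta_\epsilon$. A short move from $y_\epsilon$ towards $y_J$ therefore gives a point of $K_I^\epsilon$ strictly inside the ball. This is Slater's condition, the other constraints being linear.

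Consequently there are $\lambda\ge0$ and $\mu_j\ge0$, with $\lambda=0$ if $\|y_\epsilon\|<\Delta_\epsilon$, such that
$$\nabla q_\epsilon(y_\epsilon)+\lambda y_\epsilon+\sum_{j\in J\setminus I}\mu_ja_j\ \perp\ L_I. \tag{3.4}$$

The point $y_\epsilon$ is also a local minimizer of $q_\epsilon$ over $\{y'\in A_J:\|y'\|\le\Delta_\epsilon\}$. If the ball constraint is active, its gradient within $A_J$ is $y_\epsilon-y_J\ne0$, and (3.4) shows that its multiplier is $\lambda$. Whether or not it is active, the second order necessary condition gives
$$z^T\nabla^2q_\epsilon\,z+\lambda\|z\|^2\ge0\qquad\text{for all } z\in L_J \text{ with } z\perp y_\epsilon .$$
These vectors form a subspace of codimension at most $\kappa+1$ in $L_I$, which must contain a unit vector $z\in V_I$. For that vector, $z^T\nabla^2q_\epsilon\,z\le\theta_r$. Thus $\theta_r+\lambda\ge0$, and so
$$\theta_i+\epsilon+\lambda>0\qquad\text{for all } i>r. \tag{3.5}$$

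*Step 3: a convex slice.* By (3.5), the function $\phi=q_\epsilon+\frac\lambda2\|\cdot\|^2$ is strictly convex on $y_\epsilon+W_I$. By (3.4), $y_\epsilon$ is its unique minimizer over
$$\{y'\in y_\epsilon+W_I:\ a_j^Ty'\le1,\ j\in J\setminus I\}.$$
Let $w_\epsilon$ minimize $\phi$ over the different set
$$\{y'\in y_\epsilon+W_I:\ \|y'\|\le\Delta_\epsilon\}.$$
This set contains $y_\epsilon$, so $\phi(w_\epsilon)\le\phi(y_\epsilon)$. Therefore
$$w_\epsilon=y_\epsilon,\qquad\text{or}\qquad a_j^Ty_\epsilon=1<a_j^Tw_\epsilon\ \text{ for some } j\notin I. \tag{3.6}$$

By (2.1), the $W_I$-component of $w_\epsilon$ minimizes
$$\sum_{i>r}\big(\gamma_iz_i+\tfrac12(\theta_i+\epsilon+\lambda)z_i^2\big)$$
over a ball centered at $0$. It is therefore $0$ or $p(\tau)$ for some $\tau\ge\epsilon+\lambda$. Hence $w_\epsilon\in y_I+V_I+\Gamma_I$, a closed set that does not depend on $\epsilon$.

*Step 4: the limit.* Pass to a subsequence along which $w_\epsilon\to w$ and the same alternative of (3.6) holds, with the same $j$. Then $w\in M_I$. In the first case $y=w\in M_I$. In the second case $a_j^Ty=1\le a_j^Tw$, and (3.3) gives $j\in C_I$. □

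The last lemma deals with classical subproblems whose solution is not unique.

**Lemma 3.4** Every local minimizer $y\in M_I$ of $(R_I)$ is joined to a point of $Z_I$ by a path in $M_I$, possibly constant, along which $q$ is constant.

**Proof** If $y$ is nonglobal, or is the unique global minimizer, then $y\in Z_I$. Otherwise $y=y^0+e$ with $e\in E$, in the notation of Section 2.

Since $\gamma_i=0$ whenever $v_i\in E$, we have $\Gamma_I\perp E$. Write $y-y_I=v+p$ with $v\in V_I$ and $p\in\Gamma_I$. Then $e=\Pi_Ev$, which lies in $E\cap V_I$ because both spaces are spanned by basis vectors.

The global minimizers $y^0+e'$ with $e'\in E\cap V_I$ therefore lie in $(y+V_I)\cap\mathcal B\subset M_I$. They form a ball or a sphere containing $y$ and $y^0\pm tv_1$. This set is path connected unless it consists of the two points $y^0\pm tv_1$, in which case $y\in Z_I$. □

We can now prove the main result. From here on, $\mathcal F$ denotes the family at termination.

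**Theorem 3.5** Under Assumption 1, the algorithm processes at most $N(\Delta)$ sets and returns a global minimizer of $(P)$.

**Proof** Every member of $\mathcal F$ has at most $\kappa$ elements. By Lemmas 3.1 and 3.2, at most $(144\Delta^4)^i$ members have $i$ elements. Hence $|\mathcal F|\le2(144\Delta^4)^\kappa=N(\Delta)$.

Choose $I\in\mathcal F$ of largest cardinality such that $K_I$ contains a global minimizer of $(P)$. Such a set exists because $\emptyset\in\mathcal F$. No global minimizer in $K_I$ has an active constraint $j\in C_I$, for otherwise step (4) would have added $I\cup\{j\}$. Lemma 3.3 with $G=\mathbf R^n$ thus gives a global minimizer $y\in M_I$.

By (3.3), every constraint outside $I$ holds strictly at $y$. So $y$ is a local minimizer of $(R_I)$. Follow the path of Lemma 3.4 from $y$ to $Z_I$. If a constraint $j\notin I$ became active along it, the first point where this happens would be a global minimizer in $K_I\cap M_I$. By (3.3) we would have $j\in C_I$, which has been excluded. The endpoint is therefore feasible and optimal, and step (3) examines it. □

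The algorithm can also be carried out in the Turing model.

**Theorem 3.6** Suppose that Assumption 1 holds, and that $H$, $c$, the $a_j$, $\Delta^2$ and a basis of $L$ are rational with total encoding length $\beta$. Then an exact global minimizer of $(P)$, with real algebraic coordinates, can be computed in time $N(\Delta)(\Delta+\beta)^{O(1)}$.

**Proof** It suffices to process one set $I$ in time polynomial in $\Delta+\beta$. We use the standard polynomial time algorithms for isolating, approximating and comparing real roots of rational polynomials, and for linear algebra and sign determination in the field generated by one such root. We also use the usual root separation bounds; see [12].

Rational linear algebra decides admissibility and gives $y_I$ and a basis matrix $Q$ of $L_I$. The $\theta_i$ are the roots of $\det(Q^THQ-\theta Q^TQ)$. An orthogonal basis of each eigenspace is computed over $\mathbf Q(\theta_i)$. Thus each $v_i$ and $\gamma_i$ is known exactly, the set $\Lambda$ is known, and every nonzero $|\gamma_i|$ is at least $2^{-\beta^{O(1)}}$.

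Suppose $\Lambda\neq\emptyset$ and $1\le h\le4\Delta^2$. The parameter $\tau$ of $p_h$ satisfies $\theta_i+\tau\ge|\gamma_i|/\Delta$ for $i\in\Lambda$, and $\tau\le2\|\gamma\|-\theta_1$. Bisection with polynomially many bits therefore approximates $p_h$.

In (2.3), replace the $v_i$ and $p_h$ by rational vectors within distance $1/(20\Delta^2)$ of them. The distance bound in Lemma 3.1 increases by at most $(\Delta\sqrt r+1)/(20\Delta^2)<1/6$. Lemma 3.2 still applies, and $C_I$ is now computed in rational arithmetic. The proofs of Lemma 3.3 and Theorem 3.5 use only the conclusions of Lemma 3.2, so they are unaffected.

Finally, consider $Z_I$. If $A_I\cap\mathcal B$ is a single point, that point is $y_I$. Otherwise the multiplier of a test point is $0$, or $-\theta_1$, or a real root of the secular equation of $(R_I)$, which has rational coefficients and degree at most $2n$. We may test the points given by all these roots, since extra points do no harm in step (3). Each tested point has its coordinates in one field of degree at most $2n$. Its feasibility, and the comparison of its value with $q(y^*)$, are thus decided exactly in polynomial time. □

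## 4 Properties of the Local Minimizers

The family $\mathcal F$ describes more than the global solution. The next theorem extends the dimension-free count of Martínez [4] to every radius, for strict local minimizers. Some such restriction is needed, since $q$ may be constant.

**Theorem 4.1** Under Assumption 1, every strict local minimizer $y$ of $(P)$ has its active set $I$ in $\mathcal F$ and belongs to $Z_I\cap M_I$. In particular, $(P)$ has at most $3N(\Delta)$ strict local minimizers.

**Proof** Choose $I\in\mathcal F$ of largest cardinality with $y\in K_I$. Then no constraint of $C_I$ is active at $y$. Apply Lemma 3.3 with $G$ a small closed ball around $y$, so that $Y=\{y\}$. It gives $y\in M_I$.

By (3.3), the active set of $y$ is exactly $I$. Hence $y$ is a strict local minimizer of $(R_I)$. The path of Lemma 3.4 must then be constant, and $y\in Z_I$. □

For a convex model, the constraints active at one solution determine the optimal value, and there are at most $\kappa$ of them. For an indefinite model, inactive constraints may be needed to exclude distant points. Their number is nevertheless bounded in terms of the radius.

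**Theorem 4.2** Under Assumption 1, let $J^*=\bigcup_{I\in\mathcal F}C_I$. Then $|J^*|\le N(\Delta)$. Deleting all linear constraints outside $J^*$ changes neither the optimal value of $(P)$ nor its set of strict local minimizers.

**Proof** Since $C_I=\emptyset$ when $|I|=\kappa$, we have $|J^*|\le\sum_{i=1}^\kappa(144\Delta^4)^i\le N(\Delta)$.

Let $(P^*)$ be the reduced problem. It satisfies Assumption 1, and every $I\in\mathcal F$ is contained in $J^*$. The sets $M_I$, $Z_I$ and $C_I$ are the same for both problems, and hence so is $\mathcal F$. By (3.3), every deleted constraint holds strictly on $M=\bigcup_{I\in\mathcal F}M_I$.

The proof of Theorem 3.5, applied to $(P^*)$, gives a global minimizer in $M$. This point is feasible for $(P)$, so the optimal values agree. By Theorem 4.1, every strict local minimizer of either problem lies in $M$, and near such a point the two feasible sets coincide. □

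**Remark** Consider the method that starts with no linear constraints, solves the current relaxation globally, adds all violated constraints, and repeats. While its value is below the optimum, its solution must violate a member of $J^*$. It therefore reaches the optimal value within $N(\Delta)+1$ rounds, without ever computing $J^*$.

## 5 Examples

We now show that exponential dependence on $\Delta^2$ cannot be avoided. Examples 1–3 use the box $[-1,1]^n$ and $x_k=0$, so that $D_k$ is the identity, and we ignore additive constants in $q$. Each example is a Newton model for a system (1.1). Indeed, the map
$$F(x)=\big(1+c^Tx+\tfrac12x^T(H-cc^T)x,\ 0,\dots,0\big)^T$$
gives $\nabla f(0)=c$ and $\nabla^2f(0)=H$.

**Example 1 (local minimizers).** Take $n=\kappa$ and $q=-\|y\|^2$. The box lies in the ball, and its $2^\kappa$ vertices are strict local minimizers.

**Example 2 (indispensable bounds).** Let $s\ge1$ and $\Delta^2\ge3s+1$. We construct a model with $2^{s+1}-2$ bounds such that deleting any one of them lowers the optimal value.

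The variables are $\xi_1,\dots,\xi_s$ and one variable $t_\nu$ for each word $\nu\in\{-1,1\}^h$, $1\le h\le s$. Let $\nu'$ be $\nu$ without its last letter $\nu_h$, and put $\eta=2^{-s}$. Define affine functions $z_\nu$ of the variables recursively by
$$z_\emptyset=1,\qquad t_\nu=z_{\nu'}+\eta(\nu_h\xi_h-z_\nu). \tag{5.1}$$
For fixed $\xi$, this is a bijection between $t$ and $(z_\nu)_{\nu\ne\emptyset}$. Let
$$q=\sum_{\nu\ne\emptyset}z_\nu^2+2s\eta^{-s}\sum_{h=1}^s(1-\xi_h^2).$$

We first show that $q\ge s$ on the box. Choose signs $\sigma_h$ with $\sigma_h\xi_h=|\xi_h|$, and put
$$b_h=1-z_{\sigma_1\cdots\sigma_h},\qquad b_0=0,\qquad \delta=\sum_h(1-|\xi_h|).$$
By (5.1), the bound $t_{\sigma_1\cdots\sigma_h}\le1$ gives $b_h\le b_{h-1}/\eta+1-|\xi_h|$. Hence $b_h\le\eta^{-s}\delta$. Using $(1-b_h)^2\ge1-2b_h$ and $1-\xi_h^2\ge1-|\xi_h|$, we obtain
$$q\ge s-2s\eta^{-s}\delta+2s\eta^{-s}\delta=s.$$

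Now fix $\sigma\in\{-1,1\}^s$ and $0\le h\le s$. Take $\xi=\sigma$, with $z_\nu=1$ on the prefixes of $\sigma$ of length at most $h$ and $z_\nu=0$ elsewhere. Then $q=h$, and (5.1) gives the following values:

- $t_\nu=1$ on the nonempty prefixes of length at most $h$;
- $t_\nu=1+\eta$ on the prefix of length $h+1$, if $h<s$;
- $t_\nu=1-\eta$ on the words obtained from any of these by changing the last letter;
- $t_\nu=\pm\eta$ on all other words.

The squared norm of this point is at most $3s+2^{s+1}\eta^2\le3s+1$. For $h=s$ the point is feasible, so the optimal value is $s$. For $h<s$ it has value $h<s$ and violates only the bound $t_{\sigma_1\cdots\sigma_{h+1}}\le1$. Thus each of the $2^{s+1}-2$ bounds $t_\nu\le1$ is indispensable.

**Example 3 (running time).** Given a graph on $n$ vertices with edge set $\mathcal E$, put $w_i=(1+y_i)/2$, $\Delta^2=n$ and
$$q=\sum_{\{i,j\}\in\mathcal E}w_iw_j-\sum_iw_i .$$
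The box lies in the ball. Since $q$ is affine in each variable, its minimum is attained at a vertex of the box, and it equals minus the independence number of the graph. Under the exponential time hypothesis, that number cannot be computed in time $2^{o(n)}$ [13]. The same hypothesis therefore excludes an algorithm for $(S_k)$ with running time $2^{o(\Delta^2)}\beta^{O(1)}$.

**Example 4 (the role of the scaling).** Minimize $-\|y\|^2$ over a regular $m$-gon inscribed in the unit disc. At most two linear constraints are active or violated at any point of the disc, yet there are $m$ strict local minimizers. So Theorem 4.1 does not follow from a bound on the number of simultaneously active constraints. The quadratic inequality in Assumption 1 is what removes the dependence on $m$.

Table 1 collects the results. The upper bounds have exponent $O(\Delta^2\log 2\Delta)$ and the lower bounds have exponent of order $\Delta^2$. We have not determined whether the logarithm can be removed.

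Table 1　Worst-case bounds for $(S_k)$ over all dimensions

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Strict local minimizers | $2^\kappa$ | $3N(\Delta)$ |
| Bounds needed to preserve the optimal value | $2^{\lfloor(\kappa-1)/3\rfloor+1}-2$ | $N(\Delta)$ |
| Time for rational data | not $2^{o(\Delta^2)}\beta^{O(1)}$, under the exponential time hypothesis | $N(\Delta)(\Delta+\beta)^{O(1)}$ |
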